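# Absolute Time Meets Reliability Analysis: A Short Proof of the Decomposition Theorem for Vehicular Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract**—A vehicular cloud (VC) can protect a partitioned application by running each part on two vehicles. Abdisarabshali *et al.* analyze this scheme through a *decomposition theorem* (DT), which classifies the residual times in every state, and a closed form for the *conditional mean time to failure* (C-MTTF). Their proofs face two challenges: (C1) every event changes every residual time; (C2) the first-step equations are coupled. To address (C1), we measure time from the start of processing, which reduces DT to six one-line identities. As in the original, events are not simultaneous and replacements come from the vehicles present at the start. We read the classes of residuals as algebraic forms, which is what the original proof establishes. Read as unconditional laws, they would make the statement false. To address (C2), we count visits to states. This proves the closed form for the original semi-Markov model whenever the formula is defined. It also proves it, with visit-averaged parameters, for the actual process with independent, identically distributed (i.i.d.) inputs and finite C-MTTF.

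***Index Terms***—Decomposition theorem, vehicular cloud, mean time to failure, semi-Markov process, flow balance.

## I. Introduction

Parked vehicles carry processors that can be pooled to run large applications, but any vehicle may leave before its work is done. The scheme RP-VC$_n$ of Abdisarabshali, Liwang, Rajabzadeh, Ahmadi, and Hosseinalipour [1] deploys $n$ groups of sub-tasks on two vehicles each. When one vehicle of a pair leaves, the other recruits a replacement. The application fails if a recruiter leaves before it has finished recruiting.

### A. Motivations and Challenges

The main result of [1] is DT [1, Theorem 1], on which its C-MTTF formulas [1, Theorems 2 and 3] are built. Two challenges account for the length of the proofs.

- **(C1)** *Repeated updating of residual times.* After each event, the elapsed time is subtracted from all pending residuals. To control the nested differences, [1] develops an event stochastic algebra, proves two lemmas and four propositions about it, and then runs an induction with eight cases [1, Appendices A–G].
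- **(C2)** *Coupled first-step equations.* The C-MTTF is obtained by successive elimination in a system of order $n^2$ equations [1, Appendices H and I].

**Addressing (C1).** A residual is the time of a pending event minus the time of the current event. Measured from time zero, each of these is either a departure time, or a departure time plus one recruitment duration. Intermediate events do not enter the difference, so neither closure rules nor induction are needed.

**Addressing (C2).** The coefficients of the closed form are ratios of expected numbers of visits. Their recursions state that each visit to a state uses one of its incoming transitions.

### B. Related Work

*1) Reliability of VCs:* Redundancy for an unpartitioned job is studied in [2], [3]. The model, the decomposition, and the formulas treated here are due to [1], and we know of no other proof of DT. That paper already interprets its *reducer* and *pivot* informally as the current time and the scheduling time. Its case study also displays the resulting cancellations along one path. We make this interpretation the whole proof.

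*2) Discrete-Event Systems:* Residual clocks are the basis of generalized semi-Markov processes [4], and storing absolute event times is standard in simulation [5]. Proposition 1 below is the usual conditional independence of clocks in such models.

*3) Visit Counts:* Computing absorption times from expected visits is classical [6]. Flow balance without Markov assumptions is the idea of operational analysis [7]. Level-by-level recursions appear in [8], and levels with a single entrance or exit state are exploited in [9], [10]. We borrow these ideas, but our proofs invoke no result from these works or from [1].

### C. Outline and Summary of Contributions

- We prove DT on every sample path satisfying Assumption 1, for every $n$ and with no condition on the distributions (Sec. III-A).
- We show that its classes cannot be read as unconditional laws, and give the exact conditional laws for i.i.d. inputs (Sec. III-B).
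- We prove the closed form for the semi-Markov model of [1] whenever the formula is defined. We extend it, with visit-averaged parameters, to the actual process with i.i.d. inputs and finite C-MTTF (Sec. IV-A).
- We recover the formula for exponential inputs (Sec. IV-B).

## II. System Model and Preliminaries

We first describe the dynamics (Sec. II-A) and then the vocabulary needed to state DT (Sec. II-B).

### A. VC and Reliability Models

At time $0$, vehicles $1,\dots,2n$ are assigned in pairs to $n\ge1$ groups. Vehicle $a$ has sojourn time $Z_a>0$. If $a$ leaves a group that has two vehicles, its partner becomes a *recruiter* and starts a recruitment of duration $U_a>0$. Thus we label a recruitment by the vehicle being replaced. On completion, an unused vehicle joins the group.

The first departure of a recruiter causes failure. We denote its time by $T$, so that the C-MTTF at the start of processing is $\mathbb E[T]$.

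An *event* is the departure of an assigned vehicle or the completion of a recruitment.

**Assumption 1.** *Events occur one at a time. A replacement is always available and is taken from the vehicles that have been present since time $0$.*

The first condition is implicit in the strict inequalities of [1], and the second is stated in [1, Sec. II-C and Appendix G]. Consequently,

$$
\text{vehicle } a \text{ departs at time } Z_a,\qquad \text{recruitment } a \text{ runs from } Z_a \text{ to } Z_a+U_a. \tag{1}
$$

The system is in state $S_i$, or at *level* $i$, when it has $i$ recruiters. Just after an event, let $\mathsf{Soj}$ list the residual sojourn times of the $2n-i$ assigned vehicles, in any order. Let $\mathsf{Rec}$ list the $i$ residual recruitment durations, oldest recruitment first.

DT needs nothing more. For probabilistic statements about the actual process, we make the i.i.d. model of [1] and its large pool of vehicles precise.

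**Assumption 2.** *The pool is countably infinite, and $(Z_a)$ and $(U_a)$ are independent i.i.d. sequences. The choice of a replacement depends only on the history, that is, on the departures and completions so far and their times.*

### B. Types and Order of Residual Times

The following definitions restate those of [1, Sec. IV].

**Definition 1 (Types).** Let $Z,Z'$ be distinct sojourn variables and $U,U'$ distinct recruitment variables. A residual has one of the following types if it is written in the corresponding form, with every difference positive.

| Type | Form |
|---|---|
| $\mathfrak R$ | $U$ |
| $\dot{\mathfrak X}$ | $Z-Z'$ |
| $\ddot{\mathfrak X}$ | $Z-(Z'+U)$ |
| $\varphi$ | $U-(Z-Z')$ |
| $\gamma$ | $(U-(Z-Z'))-U'$ |
| $\psi$ | $U'-(U-(Z-Z'))$ |

In [1] the types are called distributions, and membership is proved by exhibiting the form and its inequalities [1, Appendices C and D]. We return to this point in Sec. III-B.

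**Definition 2 (Pivotal Order).** An expression $V$ without a minus sign is *simple*. It has *duration* $\Gamma(V)=V$ and *reducer* $\delta(V)=0$. For a difference, set

$$
\Gamma(M-N)=\Gamma(M),\qquad \delta(M-N)=\delta(M)+N+\delta(N). \tag{2}
$$

The *pivot* is $\xi(V)=V+\delta(V)-\Gamma(V)$. We evaluate these quantities on the forms of Definition 1.

For two differences, $V$ *precedes* $V'$ if $\delta(V)=\delta(V')$ and $\xi(V)\le\xi(V')$. By convention, a difference precedes a simple expression. A list is *ordered* if each entry precedes all later entries.

The *order* of a recruiter is one plus the number of other recruiters whose residual recruitment durations precede its own. (The definition in [1] omits the added one, but its theorem numbers the orders from $1$.)

## III. Reliability Analysis via Absolute Event Times

We state DT (Sec. III-A) and then determine its probabilistic content (Sec. III-B).

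### A. Decomposition Theorem

**Theorem 1 (Decomposition).** *Under Assumption 1, the process starts in the sub-state $S_{0,0}$, where $\mathsf{Soj}=[Z_1,\dots,Z_{2n}]$ and $\mathsf{Rec}$ is empty. Every later entry into $S_i$ is of exactly one of two kinds.*

1. ***Sub-state $S_{i,0}$, for $1\le i\le n$.*** *The entry is from $S_{i-1}$, by the departure of a non-recruiter. All $2n-i$ entries of $\mathsf{Soj}$ have type $\dot{\mathfrak X}$, and the types in $\mathsf{Rec}$ are*
$$
\underbrace{\varphi,\dots,\varphi}_{i-1},\ \mathfrak R .
$$

2. ***Sub-state $S_{i,j}$, for $0\le i<n$ and $1\le j\le i+1$.*** *The entry is from $S_{i+1}$, when the recruiter of order $j$ finishes. All $2n-i$ entries of $\mathsf{Soj}$ have type $\ddot{\mathfrak X}$, and the types in $\mathsf{Rec}$ are*
$$
\underbrace{\gamma,\dots,\gamma}_{j-1},\ \underbrace{\psi,\dots,\psi}_{i-j+1}.
$$

*In both cases, $\mathsf{Soj}$ followed by $\mathsf{Rec}$ is an ordered list. Thus $S_i$ decomposes into $i+2$ sub-states for $i<n$, and $S_n$ consists of $S_{n,0}$ alone.*

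*Proof.* See Appendix A. ∎

The ordering statement contains both ordering claims of [1, Theorem 1]: each list is ordered, and the first precedes the second. The theorem also fixes the transition graph. From $S_{i,j}$, the process can move only to $S_{i+1,0}$ (if $i<n$), to $S_{i-1,k}$ with $1\le k\le i$, or to the failure state $F$.

### B. Laws of the Residual Times

**Remark 1.** A type does not determine an unconditional law. Take $n=2$, independent sojourn times uniform on $(0,1)$, and recruitment durations greater than $1$. Then $S_{1,0}$ is visited exactly once, at time $t=\min(Z_1,\dots,Z_4)$, and $\mathbb E[t]=1/5$. Given $t$, a survivor's residual is uniform on $(0,1-t)$, so its unconditional mean is $2/5$. In contrast, $\mathbb E[Z_1-Z_2\mid Z_1>Z_2]=1/3$. Hence DT would be false if $\dot{\mathfrak X}$ meant the law of a positive difference of two independent sojourn times.

A distributional statement does hold once the subtracted variables are held fixed. Let $s$ be the scheduling time of a pending event, so $s=0$ for a departure and $s=Z_a$ for the completion of recruitment $a$. Let $\bar G$ be the survival function of $Z_a$ or $U_a$, respectively.

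**Proposition 1.** *Under Assumptions 1 and 2, suppose that the $m$th event occurs at time $t$ and is not the failure. Given the history up to $t$, the $2n$ residuals are independent, and each residual $V$ satisfies*

$$
\Pr[V>x\mid\text{history}]=\frac{\bar G(t-s+x)}{\bar G(t-s)},\qquad x\ge0. \tag{3}
$$

*Proof.* See Appendix B. ∎

## IV. Calculating the C-MTTF

We derive the general closed form (Sec. IV-A) and then specialize it to exponential inputs (Sec. IV-B).

### A. Closed Form of the C-MTTF

Attach to $S_{i,j}$ a mean holding time $w_{i,j}$ and probabilities $p_{i,j}^k$, $q_{i,j}$, $b_{i,j}$ of moving to $S_{i-1,k}$, $S_{i+1,0}$, $F$, respectively. We consider two settings, both started in $S_{0,0}$.

**(a) The decomposed semi-Markov process (D-SMP) of [1].** This is a semi-Markov process with these parameters, where

$$
b_{i,j}=\frac{i}{2n-i}\Big(1-\sum_{k=1}^i p_{i,j}^k\Big),\qquad
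q_{i,j}=\frac{2(n-i)}{2n-i}\Big(1-\sum_{k=1}^i p_{i,j}^k\Big). \tag{4}
$$

Here $T$ is the time at which it reaches $F$.

**(b) The actual process under Assumptions 1 and 2.** The parameters are averages over visits. That is, we divide the expected total time in $S_{i,j}$, and the expected number of each transition out of it, by the expected number of visits to it. A state that is almost surely never visited has all parameters zero.

Set $A(n+1,k)=p_{n,0}^k$ for $1\le k\le n$. For $i=n,\dots,1$, define

$$
d(i)=1-\sum_{j=1}^{i}q_{i-1,j}A(i+1,j),\qquad \alpha(i)=\frac{q_{i-1,0}}{d(i)}, \tag{5}
$$

$$
A(i,k)=p_{i-1,0}^k+\alpha(i)\sum_{j=1}^{i}p_{i-1,j}^kA(i+1,j),\qquad 1\le k<i. \tag{6}
$$

Finally, let $\beta(i)=\alpha(1)\cdots\alpha(i)$.

**Theorem 2 (C-MTTF).** *In setting (a), suppose that the recursion is defined, meaning that no $d(i)$ vanishes. In setting (b), suppose that $\mathbb E[T]<\infty$; the parameters and the recursion are then automatically defined. In either case, with $0\cdot\infty=0$,*

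$$
\mathbb E[T]=w_{0,0}+\sum_{i=1}^n\beta(i)\,w_{i,0}+\sum_{i=1}^n\sum_{j=1}^i\beta(i)A(i+1,j)\,w_{i-1,j}. \tag{7}
$$

*The coefficient of each $w_{i,j}$ is the expected number of visits to $S_{i,j}$.*

*Proof.* See Appendix C. ∎

Setting (a) is [1, Theorem 2]. Setting (b) is useful because the actual process need not be semi-Markov. For example, if all inputs are uniform on $(0,1)$, then $T\le1$. A semi-Markov process able to traverse the cycle $S_{0,1}\to S_{1,0}\to S_{0,1}$ in positive time would instead have an unbounded lifetime.

**Remark 2.** We neither use nor claim the product formulas for the parameters in [1, Appendix N]. For exponential inputs with rates $\lambda_z,\lambda_u$ and $n=2$, they give $p_{1,0}^1=(\lambda_u/(\lambda_u+\lambda_z))^3$. The correct value, also found in [1, Corollary 3], is $\lambda_u/(\lambda_u+3\lambda_z)$.

### B. Exponential Sojourn Times and Recruitment Durations

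**Theorem 3.** *Under Assumptions 1 and 2, let $Z_a$ and $U_a$ be exponential with rates $\lambda_z$ and $\lambda_u$. The parameters do not depend on $j$ or $k$, and equal*

$$
w_i=\frac1{(2n-i)\lambda_z+i\lambda_u},\qquad p_i=\lambda_uw_i,\qquad q_i=2(n-i)\lambda_zw_i. \tag{8}
$$

*Set $A'(n+1)=p_n$ and*

$$
\alpha'(i)=\frac{q_{i-1}}{1-iq_{i-1}A'(i+1)}\quad(1\le i\le n),\qquad
A'(i)=\frac{p_{i-1}}{1-iq_{i-1}A'(i+1)}\quad(2\le i\le n).
$$

*With $\beta'(i)=\alpha'(1)\cdots\alpha'(i)$,*

$$
\mathbb E[T]=w_0\big(1+\beta'(1)A'(2)\big)+\beta'(n)w_n+\sum_{i=1}^{n-1}w_i\big(\beta'(i)+(i+1)\beta'(i+1)A'(i+2)\big). \tag{9}
$$

*Proof.* See Appendix D. ∎

This is [1, Theorem 3]. As an illustration, take $n=2$, $\lambda_z=1$, and $\lambda_u=6$. Then $A'(3)=3/7$, $A'(2)=14/17$, $\beta'(1)=17/3$, and $\beta'(2)=14/9$. Levels $0,1,2$ receive $17/3$, $7$, and $14/9$ expected visits, with mean holding times $1/4$, $1/9$, and $1/14$. Hence $\mathbb E[T]=83/36$.

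## V. Conclusion and Future Work

We obtained the decomposition theorem of [1], as a pathwise statement about the forms of residual times, by subtracting two absolute event times. We obtained its C-MTTF formula by counting the entries into each state. For non-exponential inputs, evaluating the visit-averaged parameters efficiently is a separate problem, which we have not addressed.

## Appendix A: Proof of Theorem 1

By (1), an event other than the failure is one of the following:

- the departure of a non-recruiter $c$ at time $t=Z_c$, which raises the level by one;
- the completion of a recruitment $c$ at time $t=Z_c+U_c$, which lowers the level by one.

Likewise, every pending event is due at some time $Z_a$ or $Z_a+U_a$. Subtracting $t$ gives all possible residuals.

| Row | $t$ | Due time | Order of times | Residual | Type |
|---|---|---|---|---|---|
| 1 | $Z_c$ | $Z_a$ | $t<Z_a$ | $Z_a-Z_c$ | $\dot{\mathfrak X}$ |
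| 2 | $Z_c$ | $Z_a+U_a$, $a\ne c$ | $Z_a<t<Z_a+U_a$ | $U_a-(Z_c-Z_a)$ | $\varphi$ |
| 3 | $Z_c$ | $Z_c+U_c$ | $t<Z_c+U_c$ | $U_c$ | $\mathfrak R$ |
| 4 | $Z_c+U_c$ | $Z_a$ | $t<Z_a$ | $Z_a-(Z_c+U_c)$ | $\ddot{\mathfrak X}$ |
| 5 | $Z_c+U_c$ | $Z_a+U_a$ | $Z_a<Z_c<t<Z_a+U_a$ | $(U_a-(Z_c-Z_a))-U_c$ | $\gamma$ |
| 6 | $Z_c+U_c$ | $Z_a+U_a$ | $Z_c<Z_a<t<Z_a+U_a$ | $U_a-(U_c-(Z_a-Z_c))$ | $\psi$ |

**Types.** Every difference in the residual column, inner or outer, equals a later time minus an earlier time from the fourth column. It is therefore positive.

After a departure, the newest recruitment falls in row 3 and the other $i-1$ fall in row 2. After the $j$th oldest of $i+1$ recruitments finishes, the $j-1$ older ones fall in row 5 and the $i-j+1$ younger ones fall in row 6. Rows 1 and 4 cover all assigned vehicles, including a newly recruited one.

**Order.** By (2), the reducer equals $t$ in every row except row 3:

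- in row 1 it is $Z_c$;
- in row 2 it is $(Z_c-Z_a)+Z_a=Z_c$;
- in rows 4 and 5 it is $Z_c+U_c$;
- in row 6 it is $(U_c-(Z_a-Z_c))+Z_a=Z_c+U_c$.

In these rows the pivot $V+t-\Gamma(V)$ is thus the due time minus the duration. It equals $0$ for a departure and $Z_a>0$ for recruitment $a$. So the pivots vanish along $\mathsf{Soj}$ and increase strictly along the differences in $\mathsf{Rec}$. The simple entry of row 3, when present, is last in $\mathsf{Rec}$, as the convention requires.

Hence the combined list is ordered, and after every such event the recruiter of order $j$ is the one running the $j$th oldest recruitment. This identifies the index $j$ used above with that of the theorem. ∎

## Appendix B: Proof of Proposition 1

Fix the labels of the first $m$ events and of the vehicles recruited at them. There are countably many choices. Let $E$ be the set of outcomes realizing one of them.

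The labels determine the $2n$ pending events. Let $\Gamma_e$ be the input variable ($Z_a$ or $U_a$) of pending event $e$, and let $Y$ collect all other inputs. On $E$, the history, the time $t$, and the scheduling times $s_e$ are functions of $Y$, and $\Gamma_e>t-s_e$. Replacing the $\Gamma_e$ by any other values satisfying these inequalities changes nothing up to time $t$. Therefore, for some measurable set $B$,

$$
E=\{Y\in B\}\cap\bigcap_e\{\Gamma_e>t(Y)-s_e(Y)\}.
$$

Since the inputs are independent, the $\Gamma_e$ are independent given $Y$ and $E$, each with its original law conditioned on $\Gamma_e>t-s_e$. The residual is $\Gamma_e-(t-s_e)$, which gives the law (3). This product law depends on $Y$ only through the history, so it is also the conditional law given the history. ∎

## Appendix C: Proof of Theorem 2

### A. Counting Visits

Let $v_{i,j}$ be the expected number of visits to $S_{i,j}$. Part B checks that these numbers are finite, and that $d(i)\neq0$ in setting (b).

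The expected total time in $S_{i,j}$ is $v_{i,j}w_{i,j}$. The expected number of uses of a transition out of $S_{i,j}$ is $v_{i,j}$ times its probability. In setting (b) these are definitions. In setting (a) they follow by conditioning on the state at each step and summing over steps. Thus

$$
\mathbb E[T]=\sum_{i,j}v_{i,j}w_{i,j},\qquad v_{0,0}=1. \tag{10}
$$

Counting the entries into each remaining state gives, for $1\le k\le i\le n$,

$$
v_{i-1,k}=\sum_jp_{i,j}^k\,v_{i,j},\qquad v_{i,0}=\sum_{j=0}^{i}q_{i-1,j}\,v_{i-1,j}, \tag{11}
$$

where the first sum runs over the sub-states of level $i$. We show by downward induction on $i$ that

$$
v_{i-1,k}=A(i+1,k)\,v_{i,0},\qquad v_{i,0}=\alpha(i)\,v_{i-1,0}. \tag{12}
$$

For $i=n$, the first identity is the first equation of (11). For $i<n$, the induction hypothesis gives $v_{i,j}=A(i+2,j)\alpha(i+1)v_{i,0}$ for $j\ge1$. Inserting this into the same equation yields the first identity, by (6).

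In both cases, inserting the first identity into the second equation of (11) gives

$$
d(i)\,v_{i,0}=q_{i-1,0}\,v_{i-1,0}, \tag{13}
$$

which is the second identity. Hence $v_{i,0}=\beta(i)$ and $v_{i-1,k}=\beta(i)A(i+1,k)$, and (10) becomes (7).

### B. Finiteness and Denominators

**Setting (a).** If $p_{1,0}^1=1$, then (4) gives $q_{1,0}=0$ and $q_{0,1}=1$. It follows that $A(2,1)=1$ and $d(1)=0$, which is excluded. Hence $b_{1,0}>0$.

By (4), every state at a positive level can fail or move down with positive probability, and level $0$ always moves to $S_{1,0}$. There are finitely many states, so from each of them $F$ is reached within $n+2$ steps with probability at least some $\varepsilon>0$. Therefore $\sum v_{i,j}\le(n+2)/\varepsilon$.

**Setting (b).** Let $I_a$ indicate that recruitment $a$ starts before failure, and let $N=\sum_aI_a$. The variable $U_a$ has no influence before that recruitment starts, so it is independent of $I_a$. In each group, the completed recruitments occupy disjoint subintervals of $[0,T]$, and at most one recruitment is unfinished at $T$. Thus

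$$
\mathbb E[N]\;\mathbb E[\min(U_1,1)]=\mathbb E\Big[\sum_aI_a\min(U_a,1)\Big]\le n\big(\mathbb E[T]+1\big)<\infty .
$$

There are at most $1+2N$ visits before failure, so all $v_{i,j}$ are finite.

It remains to justify dividing by $d(i)$ when the induction reaches (13). Suppose that $v_{i,0}>0$. The first entry into level $i$ must come from $S_{i-1,0}$, because the other sub-states of level $i-1$ are entered only from level $i$. The right side of (13) is therefore positive, and so $d(i)>0$.

If instead $v_{i,0}=0$, the first identity of (12) gives $v_{i-1,j}=0$ for $j\ge1$. The parameters of those states are then zero, so $d(i)=1$. ∎

## Appendix D: Proof of Theorem 3

By (3), given the history, the residuals are independent exponentials: $2n-i$ of rate $\lambda_z$ and $i$ of rate $\lambda_u$. The process on sub-states is therefore Markov, with parameters (8) and failure probability $i\lambda_zw_i$ at level $i$.

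The state space is finite and $F$ is reachable from every state, so $\mathbb E[T]<\infty$. Every sub-state is reachable from $S_{0,0}$, so the visit-averaged parameters are those in (8). Thus Theorem 2 applies in setting (b).

We have $A(n+1,j)=A'(n+1)$ for all $j$. If $A(i+1,j)=A'(i+1)$ for all $j$, then (5) gives $\alpha(i)=\alpha'(i)$. For $i\ge2$, (6) then gives

$$
A(i,k)=p_{i-1}\big(1+i\,\alpha'(i)A'(i+1)\big)=\frac{p_{i-1}}{1-iq_{i-1}A'(i+1)}=A'(i).
$$

By downward induction, (7) reads

$$
\mathbb E[T]=w_0+\sum_{i=1}^n\beta'(i)\big(w_i+i\,A'(i+1)\,w_{i-1}\big).
$$

Collecting the coefficient of each $w_i$ gives (9). ∎
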